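\documentclass[12pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\SSE}{\mathsf{SSE}}
\newcommand{\SSR}{\mathsf{SSR}}
\newcommand{\BF}{\mathsf{BF}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\lh}{\widehat{\lambda}}

\begin{document}

\title{\Large A one-eigenvalue derivation of restricted \\ type II maximum likelihood priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a normal linear model, the prior covariance matrix of the regression coefficients can be chosen to maximize the marginal likelihood, subject to a unit-information lower bound. \citet{pena2020} found the maximizer in closed form. We give a short proof of their result, including uniqueness. After a rescaling, the marginal likelihood has a sharp bound that depends on the covariance matrix only through its largest eigenvalue, and the best eigenvalue is read off from the sign of a linear function. The same eigenvalue gives the Bayes factor, its comparison with the Bayesian Information Criterion (BIC), and the posterior mean.
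\end{abstract}

\section{Introduction}

In this article, we give an elementary derivation of the restricted type II maximum likelihood (type II ML) prior of \citet{pena2020}. The prior is built in two steps: (1) give the coefficients of a linear model a $N_p(0_p,\sigma^2W)$ distribution and (2) choose $W$ by type II ML \citep{good1965} from the matrices that dominate the unit-information covariance, so that
$$
\widehat W=\arg\max_{W\succeq n(X'X)^{-1}} m_W(Y).
$$
Here $m_W(Y)$ is the marginal likelihood and $\succeq$ is the positive semidefinite order. The main result of Pe\~na and Berger, their Proposition 1, says that $\widehat W$ is the lower bound plus an explicit matrix of rank one.

Problems of this kind have a long history. \citet{dasgupta1989} study an analogous procedure for normal means with known variance. \citet{anderson1986} and \citet{calvin1991} maximize normal likelihoods under order restrictions on covariance matrices, the latter by duality. When a covariance matrix has a known noise floor, its maximum likelihood estimate is obtained by thresholding the sample eigenvalues; \citet{shikhaliev2019} give a short proof. We borrow from this literature the standard ideas of rescaling the lower bound to the identity and working with eigenvalues.

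The usual route to a thresholding result is to align two sets of eigenvectors, by a trace inequality or by optimality conditions, and then to optimize all $p$ eigenvalues. In the present problem $\sigma^2$ has been integrated out, so the objective is not a normal likelihood. To quote such a result, one would also have to reintroduce a scale parameter and then solve a piecewise problem for it. Our proof skips all these steps. It rests on two facts about a matrix $V\succeq I_p$ with largest eigenvalue $\lambda$:
$$
|V|\ge\lambda \qquad\text{and}\qquad z'V^{-1}z\ge z'z/\lambda .
$$
Given $\lambda$ and $z\ne0_p$, exactly one matrix makes both of them equalities. Existence, uniqueness, and the rank-one form of the solution therefore come at once. Pe\~na and Berger's own proofs are in a supplement that we were unable to consult, so our comparisons are with the route just described and with the derivations indicated in their main text.

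Section~\ref{sec:lin} covers the prior, the Bayes factors, and the posterior mean. Section~\ref{sec:other} covers other lower bounds and known variance, and Section~\ref{sec:conc} concludes. Complete proofs are in the supplementary material that follows it.

\section{The type II ML prior in the normal linear model}\label{sec:lin}

\subsection{Maximizing the marginal likelihood}

Let
$$
Y=X_0\beta_0+X\beta+\epsilon,\qquad \epsilon\sim N_n(0_n,\sigma^2I_n),
$$
where $X_0\in\mathbb R^{n\times p_0}$ and $X\in\mathbb R^{n\times p}$ have full column rank, $p\ge1$, and $X_0'X=0$. The priors are $\pi(\beta_0,\sigma^2)=1/\sigma^2$ and $\beta\mid\sigma^2\sim N_p(0_p,\sigma^2W)$. We write $\bh_0$ and $\bh$ for the least squares estimates, $\SSE$ for the residual sum of squares, and
$$
\SSR=\bh'X'X\bh,\qquad \nu=n-p_0,\qquad \Sigma=W+(X'X)^{-1}.
$$

We recall the conjugate calculation of $m_W(Y)$. By orthogonality,
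$$
\|Y-X_0\beta_0-X\beta\|^2=\SSE+\|X_0(\beta_0-\bh_0)\|^2+\|X(\beta-\bh)\|^2 .
$$
The integral over $\beta_0$ is a normal integral, and the integral over $\beta$ is a convolution of two normal densities. Together they leave
\begin{equation}\label{eq:known}
m_W(Y\mid\sigma^2)=\frac{(2\pi\sigma^2)^{-\nu/2}}{(|X_0'X_0|\,|X'X|\,|\Sigma|)^{1/2}}
\exp\Big\{-\frac{\SSE+\bh'\Sigma^{-1}\bh}{2\sigma^2}\Big\}.
\end{equation}
Integrating against $\mathrm d\sigma^2/\sigma^2$ gives, with $C=\Gamma(\nu/2)\pi^{-\nu/2}|X_0'X_0|^{-1/2}$,
\begin{equation}\label{eq:marg}
m_W(Y)=C\,(|X'X|\,|\Sigma|)^{-1/2}\,(\SSE+\bh'\Sigma^{-1}\bh)^{-\nu/2}.
\end{equation}

Proposition~\ref{prop:main} below is Proposition 1 of \citet{pena2020}, together with the value of the maximum. Their formula presupposes $\SSE>0$, which holds with probability one when $n>p+p_0$. If $\SSR=0$, we read it as $a=0$.

\begin{proposition}\label{prop:main}
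Let $n>p+p_0$ and $\SSE>0$. The unique maximizer of $m_W(Y)$ over $W\succeq n(X'X)^{-1}$ is
$$
\widehat W=a\,\bh\bh'+n(X'X)^{-1},\qquad
a=\max\Big\{0,\ \frac{n-p_0-1}{\SSE}-\frac{n+1}{\SSR}\Big\}.
$$
Moreover,
\begin{equation}\label{eq:value}
m_{\widehat W}(Y)=C\,(n+1)^{-p/2}\,\max_{\lambda\ge1}\ \lambda^{-1/2}
\Big(\SSE+\frac{\SSR}{(n+1)\lambda}\Big)^{-\nu/2},
\end{equation}
and this maximum is attained at $\lh=1+a\,\SSR/(n+1)$.
\end{proposition}

In the next two subsections we keep these assumptions and use the scalar $\lambda$ to recover further results of Pe\~na and Berger.

\subsection{Bayes factors and model selection}

Let $\mathcal M_i$ be a model that contains $X_0$ and $p_i$ of the columns of $X$, with its own type II ML prior, and let $R_i^2=\SSR_i/(\SSE_i+\SSR_i)$. The null model $\mathcal M_0$ contains only $X_0$, and its marginal likelihood is $C(\SSE_i+\SSR_i)^{-\nu/2}$ for any $i$. Define
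$$
\kappa(\lambda)=1-\frac1{(n+1)\lambda},\qquad
B_i(\lambda)=(n+1)^{-p_i/2}\,\lambda^{-1/2}\,[1-\kappa(\lambda)R_i^2]^{-\nu/2}.
$$
By \eqref{eq:value} and \eqref{eq:marg}, the Bayes factors against the null model under the type II ML prior (ML) and under the lower bound (LB, that is, $W=n(X_i'X_i)^{-1}$ for the design $X_i$ of $\mathcal M_i$) are
\begin{equation}\label{eq:bf}
\BF_{i0,\mathsf{ML}}=\max_{\lambda\ge1}B_i(\lambda),\qquad \BF_{i0,\mathsf{LB}}=B_i(1).
\end{equation}
For the null model itself, which uses no columns of $X$ and has $R^2=0$, both expressions correctly give 1. The maximum is at $\lambda=1$ if $R_i^2\le(n+1)/(2n-p_0)$. Otherwise it is at $\lambda=(\nu-1)R_i^2/[(n+1)(1-R_i^2)]$, and
$$
\BF_{i0,\mathsf{ML}}=\Big[\frac{(n+1)^{p_i-1}\nu^\nu}{(\nu-1)^{\nu-1}}\,R_i^2\,(1-R_i^2)^{\nu-1}\Big]^{-1/2}.
$$
Pe\~na and Berger obtain this expression from $\widehat W$ with the Sherman--Morrison formula and the matrix determinant lemma. Neither is needed here.

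For comparing models, it is better to leave the maximum in \eqref{eq:bf} unevaluated. Doing so gives Proposition 2 of \citet{pena2020} without any division into cases. Write $\BF_{ji}=\BF_{j0}/\BF_{i0}$, and let $\BF_{i0,\mathsf{BIC}}=n^{-p_i/2}(1-R_i^2)^{-n/2}$ be the Bayes factor implied by BIC \citep{schwarz1978}.

\begin{proposition}\label{prop:order}
Whenever $\mathcal M_i$ is nested in $\mathcal M_j$,
$$
\BF_{ji,\mathsf{LB}}\le\BF_{ji,\mathsf{ML}}\le\BF_{ji,\mathsf{BIC}}.
$$
Consequently, for fixed prior model probabilities, passing from LB to ML to BIC cannot decrease the posterior probability of the full model or increase that of the null model.
\end{proposition}

\subsection{Estimation}

For fixed $W$, the posterior mean of $\beta$ is $W\Sigma^{-1}\bh=\bh-(X'X)^{-1}\Sigma^{-1}\bh$, whatever the value of $\sigma^2$. At $W=\widehat W$, direct multiplication gives $\Sigma X'X\bh=(n+1+a\,\SSR)\bh=(n+1)\lh\,\bh$. Hence
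$$
\mathbb E(\beta\mid Y)=\kappa(\lh)\,\bh .
$$
This is the shrinkage estimator that Pe\~na and Berger reach through two further uses of the Sherman--Morrison formula.

\section{Other lower bounds and known variance}\label{sec:other}

The proof of Proposition~\ref{prop:main} uses the lower bound only to choose coordinates. Its matrix step uses only that the marginal likelihood is strictly decreasing in $|\Sigma|$ and in $\bh'\Sigma^{-1}\bh$. It therefore applies more widely.

\begin{proposition}\label{prop:general}
Let $W_0$ be positive definite, $\bh\neq0_p$, and $s=\bh'[W_0+(X'X)^{-1}]^{-1}\bh$. Under the assumptions of Proposition~\ref{prop:main}, the unique maximizer of $m_W(Y)$ over $W\succeq W_0$ is
$$
W_0+\max\{0,\ (\nu-1)/\SSE-1/s\}\,\bh\bh' .
$$
If $\sigma^2$ is known, the same holds for $m_W(Y\mid\sigma^2)$ with $1/\sigma^2$ in place of $(\nu-1)/\SSE$, for all $n\ge p+p_0$ and $\SSE\ge0$.
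\end{proposition}

\begin{example} (One-way ANOVA)
Take $p$ groups with $r$ observations each, $p_0=0$, $\sigma^2=1$, and $W_0=I_p$. Then $X'X=rI_p$, the estimate $\bh$ is the vector $\widehat\mu$ of group means, and $s=r\|\widehat\mu\|^2/(r+1)$. The maximizer is $I_p+\max\{0,1-(r+1)/(r\|\widehat\mu\|^2)\}\widehat\mu\widehat\mu'$, as in Section 3 of \citet{pena2020}.
\end{example}

\section{Conclusions}\label{sec:conc}

The restricted type II ML problem is one-dimensional. Once the largest eigenvalue of the rescaled covariance matrix is fixed, the same matrix minimizes the determinant and the quadratic form in the marginal likelihood, so the only trade-off is in the size of that eigenvalue. This also explains why the procedure lies between the lower bound and BIC. The shrinkage factor $\kappa(\lambda)$ ranges from $n/(n+1)$, its value under the lower bound, up to 1, which corresponds to the unshrunk fit used by BIC.

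\section*{Supplementary material}

\subsection*{Proof of Proposition~\ref{prop:main}}

Let $T=[X'X/(n+1)]^{1/2}$, and put $V=T\Sigma T$, $z=T\bh$, and $s=z'z=\SSR/(n+1)$. The constraint on $W$ becomes $V\succeq I_p$, and \eqref{eq:marg} becomes
$$
m_W(Y)=C\,(n+1)^{-p/2}F(V)^{-1/2},\qquad F(V)=|V|\,(\SSE+z'V^{-1}z)^\nu .
$$
We must minimize $F$. If $z=0_p$, the unique minimizer is $V=I_p$, as claimed, so assume $z\ne0_p$.

Let $\lambda$ be the largest eigenvalue of $V$. All eigenvalues of $V$ lie in $[1,\lambda]$, so $|V|\ge\lambda$ and $z'V^{-1}z\ge s/\lambda$. Therefore
$$
F(V)\ge f(\lambda):=\lambda\,(\SSE+s/\lambda)^\nu .
$$
Equality holds if and only if the other $p-1$ eigenvalues equal 1 and $Vz=\lambda z$, that is,
$$
V=I_p+(\lambda-1)\,zz'/s .
$$
This matrix is feasible for every $\lambda\ge1$, so it remains to minimize $f$ on $[1,\infty)$. Since
$$
(\log f)'(\lambda)=\frac{\lambda\,\SSE-(\nu-1)s}{\lambda\,(\lambda\,\SSE+s)},
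$$
the unique minimizer is $\lh=\max\{1,(\nu-1)s/\SSE\}=1+as$. This proves \eqref{eq:value} and shows that the unique optimal $V$ is $I_p+a\,zz'$. Finally,
$$
\widehat W=T^{-1}(I_p+a\,zz')T^{-1}-(X'X)^{-1}=n(X'X)^{-1}+a\,\bh\bh' .\qquad\square
$$

\subsection*{Proof of Proposition~\ref{prop:order}}

Nesting gives $p_i\le p_j$ and $R_i^2\le R_j^2<1$, so
$$
\rho(k)=\frac{1-kR_i^2}{1-kR_j^2}=1+\frac{k(R_j^2-R_i^2)}{1-kR_j^2}
$$
is at least 1 and nondecreasing for $k\in[0,1]$. We have
$$
\frac{B_j(\lambda)}{B_i(\lambda)}=(n+1)^{-(p_j-p_i)/2}\rho(\kappa(\lambda))^{\nu/2},
\qquad
\BF_{ji,\mathsf{BIC}}=n^{-(p_j-p_i)/2}\rho(1)^{n/2}.
$$
As $\kappa(1)\le\kappa(\lambda)<1$ and $\nu\le n$, it follows that for every $\lambda\ge1$,
$$
\BF_{ji,\mathsf{LB}}\,B_i(\lambda)\le B_j(\lambda)\le\BF_{ji,\mathsf{BIC}}\,B_i(\lambda).
$$
Maximize each of the three terms over $\lambda$ and use \eqref{eq:bf} to get the first claim. For the second, let $\pi_i$ be the prior probability of $\mathcal M_i$ and let $\mathcal M_f$ be the full model. Apply the first claim term by term in
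$$
\mathbb P(\mathcal M_f\mid Y)=\frac{\pi_f}{\sum_i\pi_i/\BF_{fi}},\qquad
\mathbb P(\mathcal M_0\mid Y)=\frac{\pi_0}{\sum_i\pi_i\,\BF_{i0}} .\qquad\square
$$

\subsection*{Proof of Proposition~\ref{prop:general}}

Use $T=[W_0+(X'X)^{-1}]^{-1/2}$ in the proof of Proposition~\ref{prop:main}. The constraint is again $V\succeq I_p$, we have $z'z=s$, and $m_W(Y)\propto F(V)^{-1/2}$. The unique maximizer is thus $W_0+(\lh-1)\bh\bh'/s$, with $\lh=\max\{1,(\nu-1)s/\SSE\}$. If $\sigma^2$ is known, then by \eqref{eq:known} we minimize instead
$$
\log|V|+z'V^{-1}z/\sigma^2\ \ge\ \log\lambda+s/(\sigma^2\lambda).
$$
The case of equality is unchanged. The derivative of the right side has the sign of $\sigma^2\lambda-s$, so now $\lh=\max\{1,s/\sigma^2\}$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem[Anderson et~al.(1986)]{anderson1986}
Anderson, B.~M., T.~W. Anderson, and I.~Olkin (1986).
Maximum likelihood estimators and likelihood ratio criteria in multivariate components of variance.
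\emph{The Annals of Statistics} 14(2), 405--417.

\bibitem[Calvin and Dykstra(1991)]{calvin1991}
Calvin, J.~A. and R.~L. Dykstra (1991).
Maximum likelihood estimation of a set of covariance matrices under L\"owner order restrictions with applications to balanced multivariate variance components models.
\emph{The Annals of Statistics} 19(2), 850--869.

\bibitem[DasGupta and Studden(1989)]{dasgupta1989}
DasGupta, A. and W.~J. Studden (1989).
Frequentist behavior of robust Bayes estimates of normal means.
\emph{Statistics \& Decisions} 7, 333--361.

\bibitem[Good(1965)]{good1965}
Good, I.~J. (1965).
\emph{The Estimation of Probabilities: An Essay on Modern Bayesian Methods}. MIT Press.

\bibitem[Pe\~na and Berger(2020)]{pena2020}
Pe\~na, V. and J.~O. Berger (2020).
Restricted type II maximum likelihood priors on regression coefficients.
\emph{Bayesian Analysis} 15(4), 1281--1297. arXiv:1711.08072.

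\bibitem[Schwarz(1978)]{schwarz1978}
Schwarz, G. (1978).
Estimating the dimension of a model.
\emph{The Annals of Statistics} 6(2), 461--464.

\bibitem[Shikhaliev et~al.(2019)]{shikhaliev2019}
Shikhaliev, A.~P., L.~C. Potter, and Y.~Chi (2019).
Low-rank structured covariance matrix estimation.
\emph{IEEE Signal Processing Letters} 26(5), 700--704.

\end{thebibliography}

\end{document}
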